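# TIED CARRIERS AND THE LIMIT LAWS OF THE REPEATED MEDIAN SLOPE

Claude

*Autonomous unpublished manuscript*

All limit laws of the repeated median slope are found for fixed designs that converge, with their first absolute moments, to a nondegenerate distribution. Ties are unrestricted. The errors are i.i.d. with a bounded density, positive and continuous on the interval that carries it. The estimator is asymptotically linear if and only if an explicit design index tends to zero. The same condition is necessary and sufficient for the limit laws to be normal at all smooth error distributions. It can fail when a vanishing fraction of the carriers is tied, which disproves a conjecture of Hössjer, Rousseeuw and Croux. For nondegenerate i.i.d. carriers with finite mean, asymptotic linearity fails exactly when the carrier distribution has an atom with equal mass on its two sides. The limit is then the median of a weighted Brownian path, and at Gaussian errors it is not normal.

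*Key words and phrases.* Brownian quantile, fixed design, influence function, repeated median, ties.

## 1. Introduction

Let observations be generated by

$$y_i=\alpha+\beta x_i+e_i,\qquad i=1,\dots,n,\tag{1.1}$$

where the errors are i.i.d. with distribution $F$, density $f$ and median 0. Theil (1950) estimated $\beta$ by the median of the pairwise slopes. Sen (1968) allowed ties among the carriers $x_i$ by discarding the tied pairs, and proved asymptotic normality. With the same treatment of ties, the repeated median of Siegel (1982) is

$$\widehat\beta_n=\operatorname*{med}_i\ \operatorname*{med}_{j:\,x_j\ne x_i}\frac{y_j-y_i}{x_j-x_i}.\tag{1.2}$$

The median of $k$ numbers is taken to be the one of rank $[k/2]+1$. We write $S_n=\sqrt n(\widehat\beta_n-\beta)$.

Hössjer, Rousseeuw and Croux (1994), henceforth HRC, studied i.i.d. carriers from a continuous distribution $G$ with a positive continuous density near its median $x_0$. Under smoothness and moment conditions they proved

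$$S_n=\frac1{\sqrt n}\sum_{j=1}^n\frac{\operatorname{sgn}(x_j-x_0)\operatorname{sgn}(e_j)}{2f(0)\mu}+o_p(1),\qquad \mu=\min_b\int|x-b|\,dG(x).\tag{1.3}$$

By an influence function we mean the summand in such a representation. Section 5 of HRC adopts definition (1.2) and asks for the influence function when $G$ has a gap or an atom at its median. It also conjectures that every fixed design whose empirical distribution $G_n$ converges weakly to $G$ has the same influence function as the random design.

The present paper determines how far (1.3) extends. For a fixed design put

$$d_i=\frac{\#\{j:x_j<x_i\}-\#\{j:x_j>x_i\}}{\sqrt n},\qquad 
\kappa_n=\frac{\sum_i(1+|d_i|)^{-2}}{\sum_i(1+|d_i|)^{-1}}.\tag{1.4}$$

Assume that $G_n$ converges, with its first absolute moment, to a nondegenerate $G$, and that $f$ is bounded and is positive and continuous on the interval that carries it. Our main result (Theorem 3.1) gives every subsequential limit law of $S_n$. It shows that $S_n$ is asymptotically linear *if and only if* $\kappa_n\to0$. Otherwise no sum of functions of the individual observations approximates $S_n$, even if the functions may change with $n$.

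The condition can fail for ordinary designs (Section 4). Take $k\to\infty$ equally spaced levels in $[-1,1]$ with $m$ replicates each, so that $G$ is uniform. For even $k$, (1.3) holds whatever $m$ is. For odd $k$, it holds if and only if $m=o(k\log^2k)$. Thus the conjecture fails even for bounded designs with a smooth limit.

Section 5 settles the case of nondegenerate i.i.d. carriers with finite mean. We give the influence function unless $G$ has an atom $x_0$ with $G(x_0-)=1-G(x_0)$. In that case none exists, and

$$S_n\to_d\frac{\sqrt{1-G\{x_0\}}}{\mu}\ \operatorname*{med}_{0<t<1}\frac{W(t)-W(1)/2}{f(F^{-1}(t))}.\tag{1.5}$$

Here $W$ is standard Brownian motion and the median refers to Lebesgue measure. The Appendix shows that this law is not normal at Gaussian errors, and finds it in closed form at uniform errors.

The observation that a small group of central points governs the outer median is due to HRC. Medians of weighted Brownian paths arose earlier in Bickel and Hodges (1967), as nonnormal limits of a location estimate associated with Galton's rank test. Our closed form rests on an identity of Dassios (1996). Further work on the repeated median includes the numerical study of Rousseeuw, Croux and Hössjer (1995) and algorithms that accommodate duplicate values [Raymaekers (2023)]. We know of no earlier limit theorem for (1.2) with ties at the design median. Only simple regression is treated here.

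## 2. Design weights

This section introduces the notation and explains the role of $\kappa_n$. Until Section 5 the carriers $x_1\le\dots\le x_n$ are nonrandom and may depend on $n$. Put $s_{ij}=\operatorname{sgn}(x_j-x_i)$, so that $d_i=-n^{-1/2}\sum_js_{ij}$, and define

$$w_i=\frac1{1+|d_i|},\qquad \Lambda_n=\frac1{\sqrt n}\sum_iw_i,\qquad p_i=\frac{w_i}{\sqrt n\Lambda_n},\qquad \nu_n=\sum_ip_i\delta_{d_i}.\tag{2.1}$$

Then $\nu_n$ is a probability measure and $\kappa_n=\int(1+|z|)^{-1}\nu_n(dz)$. Further, let

$$a_j=\frac{\operatorname{sgn}(d_j)}{\Lambda_n}+\sum_ip_is_{ij},\qquad \mu_n=\sum_ip_i\int|x-x_i|\,dG_n(x).\tag{2.2}$$

Since $|d_i|\le\sqrt n$, we have $\Lambda_n\ge1/2$ and $|a_j|\le3$. Also, $a_j$ is nondecreasing in $j$. Let $*$ be an index minimizing $|d_i|$, and let $m_n$ be the number of carriers equal to $x_*$. The errors enter through

$$L_n=\frac1{\sqrt n}\sum_ja_j\operatorname{sgn}(e_j),\qquad 
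\xi_i(t)=\frac2{\sqrt n}\sum_js_{ij}\{t-I(F(e_j)\le t)\}.\tag{2.3}$$

Following Sen (1968), we pass from the estimator to a test statistic. Let $\operatorname{sg}(v)=1$ for $v\ge0$ and $\operatorname{sg}(v)=-1$ otherwise. For fixed $\theta$, put $r_j=e_j-\theta x_j/\sqrt n$ and

$$C_i(y)=\frac1{\sqrt n}\sum_js_{ij}\{1-2I(r_j\le y)\},\qquad 
T_n(\theta)=\frac{\sum_i\operatorname{sg}C_i(r_i)}{\sum_iw_i}.$$

The $r_j$ are almost surely distinct. The $i$th inner median in (1.2) then exceeds $\beta+\theta/\sqrt n$ exactly when $C_i(r_i)\ge0$. Hence

$$\{S_n>\theta\}=\{T_n(\theta)\ge0\}\quad\text{a.s.}\tag{2.4}$$

We shall see that $C_i(y)$ is $d_i(2F(y)-1)$ plus a perturbation of order 1. The perturbation changes the $i$th sign with probability of order $w_i$. For large $|d_i|$ this requires $e_i$ to be near 0, and the net effect is linear in the perturbation at 0. For bounded $d_i$ the whole path of the perturbation matters, and its effect is nonlinear. The index $\kappa_n$ measures the share of the second kind of observation.

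## 3. Limit laws of the slope estimator

Two conditions will be used.

**(D)** $G_n\to G$ weakly, $G$ is not a point mass, and $\int|x|\,dG_n\to\int|x|\,dG<\infty$.

**(E)** $F(0)=1/2$, and $F$ has a bounded density $f$ that is positive and continuous on an open interval and vanishes outside it.

Under (D) the carriers are uniformly integrable and $\mu>0$. We call $F$ *smooth* if it satisfies (E) and $f$ is positive and Lipschitz on all of $\mathbb R$. Such an $F$ satisfies the error condition of HRC. Put $q=f\circ F^{-1}$ on $(0,1)$.

Call a subsequence *regular* if along it $\nu_n$ converges vaguely on $\mathbb R$ to a measure $\nu$, $\Lambda_n$ converges in $[1/2,\infty]$, and

$$\mu_n,\qquad m_n/n,\qquad n^{-1}\sum_ja_j^2,\qquad n^{-1}\sum_ja_js_{*j}$$

all converge. Since $\mu_n$ is bounded (Lemma 3.1), every subsequence contains a regular one. Write $\gamma^2=1-\lim m_n/n$, which is positive by (D).

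Along a regular subsequence, $(L_n,\xi_*)$ converges weakly to a centered Gaussian pair $(L,\xi)$ whose law does not depend on $F$. Here $\xi=2\gamma B$ for a Brownian bridge $B$, and $\operatorname{Cov}(L,\xi(t))$ is a multiple of $\min(t,1-t)$. With $\|\cdot\|$ denoting total mass, put

$$N=L-\|\nu\|\xi(1/2),\qquad c=\lim\mu_n-\|\nu\|\mu,\qquad \lambda(dz)=(1+|z|)\nu(dz),$$

$$\Psi(\theta)=N-2cf(0)\theta+\iint_0^1\operatorname{sg}\{z(2t-1)+\xi(t)-2\theta\mu q(t)\}\,dt\,\lambda(dz).\tag{3.1}$$

Lemma 3.2 shows that there is a point $\Theta=\Theta(N,\xi)$ such that $\Psi>0$ to its left and $\Psi<0$ to its right.

**THEOREM 3.1.** *Assume* (D).

(i) *Under* (E), *$S_n\to_d\Theta$ along each regular subsequence.*

(ii) *The following are equivalent.*

(a) $\kappa_n\to0$.

(b) *For every $F$ satisfying* (E),

$$S_n=\frac1{\sqrt n}\sum_j\frac{a_j\operatorname{sgn}(e_j)}{2f(0)\mu_n}+o_p(1).\tag{3.2}$$

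(c) *For some $F$ satisfying* (E) *there are measurable functions $\psi_{nj}$ with $S_n=\sum_j\psi_{nj}(e_j)+o_p(1)$.*

(d) *For every smooth $F$, all subsequential limit laws of $S_n$ are normal.*

The proof is divided into seven lemmas, in which (D) and (E) are assumed. The first two concern the design and the functional $\Theta$. The next three give the limit law, and the last two give necessity.

**LEMMA 3.1.** (i) *If $x_i<x_k$ and $n_{ik}$ carriers lie in $[x_i,x_k]$, then $n_{ik}\le\sqrt n(d_k-d_i)\le2n_{ik}$.*

(ii) *At most $2K\sqrt n$ indices satisfy $|d_i|\le K$ and $x_i\ne x_*$. Moreover,*

$$\sum_{x_i\ne x_*}w_i=O(\sqrt n\log n),\qquad \sum_{x_i\ne x_*}w_i^2\le2\sqrt n.\tag{3.3}$$

(iii) *If $i=i(n)$ satisfies $d_i=o(\sqrt n)$, then both $\int|x-x_i|\,dG_n$ and $b_i=n^{-1}\sum_js_{ij}x_j$ tend to $\mu$.*

(iv) *The sequence $\mu_n$ is bounded, $\liminf\mu_n\ge\mu$, and $n^{-1}\sum_ja_jx_j=\mu_n+o(1)$. If $\Lambda_n\to\infty$, then $\mu_n\to\mu$.*

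PROOF. We have $\sqrt n(d_k-d_i)=\sum_j(s_{ij}-s_{kj})$. The summand is 1 or 2 for $x_j\in[x_i,x_k]$ and 0 otherwise, which gives (i).

For the count in (ii), apply (i) to the extreme carriers with $|d_i|\le K$. Integrating the bound $\min(2K\sqrt n,n)$ against $(1+K)^{-2}dK$ and $2(1+K)^{-3}dK$ gives (3.3).

Next,

$$d_i/\sqrt n=G_n(x_i)+G_n(x_i-)-1.\tag{3.4}$$

By tightness there is an $M_0$ such that $|x_i|>M_0$ implies $|d_i|\ge\sqrt n/2$. If $d_i=o(\sqrt n)$, then $x_i$ is bounded and its limit points are medians of $G$. Since $b_i=\int|x-x_i|\,dG_n-x_id_i/\sqrt n$, (iii) follows.

If $|d_i|\ge\delta\sqrt n$, then

$$p_i\le1/(\delta n\Lambda_n).\tag{3.5}$$

Taking $\delta=1/2$ shows that $\sum p_i|x_i|$ and $\mu_n$ are bounded. Also $\mu_n\ge\min_b\int|x-b|\,dG_n\to\mu$. The identity $\operatorname{sgn}(d_i)-d_iw_i=w_i\operatorname{sgn}(d_i)$ yields

$$n^{-1}\sum_ja_jx_j-\mu_n=n^{-1/2}\sum_ip_ix_i\operatorname{sgn}(d_i)\to0.$$

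The last assertion follows from (iii) and (3.5), with $\delta\to0$ so slowly that $\delta\Lambda_n\to\infty$. □

Let $V$ be the support of $(N,\xi)$ in $\mathbb R\times C[0,1]$. It is a closed linear space.

**LEMMA 3.2.** *For a regular subsequence, $\nu$ has compact support and $c\ge0$. If $c=0$, then $N=0$ and $\nu$ is a unit point mass. The functional $\Theta$ is well defined and continuous on $V$, and $\Theta(0,0)=0$.*

PROOF. If $\Lambda_n\to\infty$, Lemma 3.1(ii) shows that $\nu$ is carried by at most one point. Suppose instead that $\Lambda_n\le C$. If $0<a<b$ lie in the support of $\nu$, choose $d_i\to a$ and $d_k\to b$. Lemma 3.1(i) gives

$$\nu[a,b]\ge\frac{b-a}{2C(1+b)}.$$

If the support were unbounded above, we would obtain $\nu[a,\infty)\ge1/(2C)$ for arbitrarily large $a$, which is impossible. The negative half-line is treated likewise. In particular, $\lambda$ is finite.

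By Lemma 3.1(iv), $c\ge0$, and $c=0$ forces $\|\nu\|=1$. In that case the $\nu_n$ are tight. But Lemma 3.1(ii) and $w_i\ge1/(1+\sqrt n)$ give

$$\nu_n\{|z|>K\}\ge(\gamma^2+o(1))/\Lambda_n\quad\text{for every }K.$$

Hence $\Lambda_n\to\infty$ and $\sum_{x_i=x_*}p_i\to1$. It follows that $\nu=\delta_z$ for some $z$ and that $\max_j|a_j-s_{*j}|\to0$, so $N=0$.

If $c>0$, then $\Psi$ decreases strictly from $+\infty$ to $-\infty$, and $\Theta$ exists. If $c=0$, then

$$\Theta=\operatorname*{med}_{0<t<1}\frac{z(2t-1)+\xi(t)}{2\mu q(t)}.\tag{3.6}$$

This median is unique because the function is continuous on $(0,1)$. At $(N,\xi)=(0,0)$ the sign changes at 0 in both cases.

Finally, let $(N_k,\xi^{(k)})\to(N,\xi)$ in $V$, and let $\Psi_k$ be the corresponding functions. For $\theta'<\theta$, Fatou's lemma and $q>0$ give $\liminf\Psi_k(\theta')\ge\Psi(\theta)$ and $\limsup\Psi_k(\theta)\le\Psi(\theta')$. This proves continuity. □

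For fixed $\theta$ define the nonrandom functions

$$D_i(y)=\frac2{\sqrt n}\sum_js_{ij}\{F(y+\theta x_j/\sqrt n)-F(y)\}.$$

They are uniformly bounded. By uniform integrability,

$$D_i(F^{-1}(t))=2\theta b_iq(t)+o(1),\tag{3.7}$$

uniformly in $i$ and in $t$ in compact subsets of $(0,1)$.

**LEMMA 3.3.** *For fixed $\theta$,*

$$\max_i\sup_y\big|C_i(y)-d_i(2F(y)-1)-\xi_i(F(y))+D_i(y)\big|\to_p0.$$

PROOF. The difference is $-2n^{-1/2}$ times the centered version of

$$\sum_js_{ij}\{I(r_j\le y)-I(e_j\le y)\}.$$

The summands are independent and bounded, with total variance $O(\sqrt n)$. By Bernstein's inequality, the centered sum exceeds $\varepsilon\sqrt n$ in absolute value with probability at most $2\exp(-c_\varepsilon\sqrt n)$, where $c_\varepsilon>0$.

Divide the line into $2n$ intervals, each containing on average one of the $2n$ points $r_j,e_j$. The same exponential bound applies to the event that a given interval contains more than $\varepsilon\sqrt n$ of these points. Within an interval, the centered sum varies by at most this count plus 1. A union bound over $i$, the intervals and their endpoints completes the proof. □

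For a bounded function $g$ on $(0,1)$, put

$$J(z,g)=(1+|z|)\int_0^1\operatorname{sg}\{z(2t-1)+g(t)\}\,dt,\qquad R(z,g)=J(z,g)-g(1/2).$$

If $|g|\le M<|z|$, then

$$|R(z,g)|\le\frac M{|z|}+\sup_{|2t-1|\le M/|z|}|g(t)-g(1/2)|.\tag{3.8}$$

Indeed, only the values of $g$ on $|2t-1|\le M/|z|$ affect the integral. The integral is monotone in $g$, and it equals $b/|z|$ when $g$ is a constant $b$ on that interval.

**LEMMA 3.4.** *For fixed $\theta$, with $g=\xi_*-2\theta\mu q$,*

$$T_n(\theta)=L_n-2\theta f(0)\mu_n+\int R(z,g)\,\nu_n(dz)+o_p(1).\tag{3.9}$$

PROOF. *Step 1: nonrandom perturbations.* Let $k_i$ be nonrandom measurable functions, possibly depending on $n$, with $|k_i|\le M$. Put

$$h_i(y)=\operatorname{sg}\{d_i(2F(y)-1)+k_i(y)\}-\operatorname{sgn}(d_iy).$$

Then $\int h_i\,dF=w_iJ(d_i,k_i\circ F^{-1})$. The function $h_i$ vanishes outside $A_i=\{y:|d_i(2F(y)-1)|\le M\}$, and $F\{A_i\}\le(1+M)w_i$. We claim that

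$$\sum_i\int_{A_i}|f(y+\theta x_i/\sqrt n)-f(y)|\,dy=o\Big(\sum_iw_i\Big).\tag{3.10}$$

If $|d_i|>2M$, then $A_i$ lies between the quartiles of $F$ and has length $O(w_i)$. For $|x_i|\le n^{1/4}$, the $i$th term is therefore $o(w_i)$ uniformly in $i$. This follows from local uniform continuity of $f$ when $|d_i|>2M$, and from continuity of translation in $L^1$ when $|d_i|\le2M$. The other $O(n^{3/4})$ indices have $|d_i|\ge\sqrt n/2$ and contribute $O(n^{1/4})$ in all. Since $\sum w_i\ge\sqrt n/2$, (3.10) holds.

The variables $h_i(r_i)$ are independent, and by (3.10) their total variance is $O(\sum w_i)$. Chebyshev's inequality gives

$$\frac{\sum_ih_i(r_i)}{\sum_iw_i}=\sum_ip_iJ(d_i,k_i\circ F^{-1})+o_p(1).\tag{3.11}$$

*Step 2: bracketing.* The sequential empirical process

$$Z_n(s,t)=2n^{-1/2}\sum_{j\le ns}\{t-I(F(e_j)\le t)\}$$

converges weakly to a continuous Gaussian process on $[0,1]^2$ [Bickel and Wichura (1971)]. Moreover,

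$$\xi_i=Z_n(1,\cdot)-Z_n(G_n(x_i),\cdot)-Z_n(G_n(x_i-),\cdot).$$

Thus the $\xi_i$ are bounded in probability and asymptotically equicontinuous, uniformly in $i$. Also, for each $\varepsilon>0$ there is a family of uniformly bounded nonrandom arrays $(\zeta_i)_{i\le n}$, of a size not depending on $n$, with the following property. For large $n$, with probability at least $1-\varepsilon$, one of them satisfies $\max_i\sup_t|\xi_i(t)-\zeta_i(t)|\le\varepsilon$.

Apply (3.11) to the finitely many arrays $k_i=\zeta_i\circ F-D_i\pm2\varepsilon$. Use Lemma 3.3 and the monotonicity of sg, and let $\varepsilon$ decrease slowly. We obtain constants $\varepsilon_n\to0$ such that, with probability tending to 1,

$$\sum_ip_iJ(d_i,g_i^-)-\varepsilon_n\le T_n(\theta)-Q_n\le\sum_ip_iJ(d_i,g_i^+)+\varepsilon_n,\tag{3.12}$$

where $g_i^\pm=\xi_i-D_i\circ F^{-1}\pm\varepsilon_n$ and $Q_n=\sum\operatorname{sgn}(d_ir_i)/\sum w_i$.

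*Step 3: the nonlinear part.* We show that

$$\sum_ip_i|R(d_i,g_i^\pm)-R(d_i,g)|\to_p0.\tag{3.13}$$

By (3.7), (3.8) and equicontinuity, the terms with $|d_i|>K$ are negligible as $n\to\infty$ and then $K\to\infty$.

For $|d_i|\le K$, Lemma 3.1(i) gives $\operatorname{Var}(\xi_i(t)-\xi_*(t))=O(K/\sqrt n)$. By (3.7) and Lemma 3.1(iii), $g_i^\pm(t)-g(t)\to0$ in mean square for each $t\in(0,1)$, uniformly over these $i$. Since $\xi_*(t)$ has a continuous limit law, the probability that

$$\operatorname{sg}\{d_i(2t-1)+g_i^\pm(t)\}\ne\operatorname{sg}\{d_i(2t-1)+g(t)\}$$

tends to 0, again uniformly over these $i$. Integration in $t$ and dominated convergence prove (3.13).

*Step 4: the linear part.* The variable $n^{-1/2}\sum\operatorname{sgn}(d_i)(\operatorname{sgn}r_i-\operatorname{sgn}e_i)$ has variance $O(n^{-1/2})$ and mean $-2\theta f(0)n^{-1}\sum x_i\operatorname{sgn}(d_i)+o(1)$. Also $\xi_i(1/2)=n^{-1/2}\sum_js_{ij}\operatorname{sgn}(e_j)$ a.s. Hence, by (2.2) and (3.7),

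$$Q_n+\sum_ip_ig_i^\pm(1/2)=L_n-2\theta f(0)n^{-1}\sum_ja_jx_j+o_p(1).$$

Combine this with (3.12), (3.13) and Lemma 3.1(iv). □

**LEMMA 3.5.** *Along a regular subsequence, $(S_n,L_n,\xi_*)\to_d(\Theta,L,\xi)$. The convergence is joint for finitely many, possibly dependent, error samples on the same design, provided their pairs $(L_n,\xi_*)$ converge jointly.*

PROOF. Fix $\theta$ and take versions of $(L_n,\xi_*)$ that converge almost surely, uniformly in $t$. Put $g_0=\xi-2\theta\mu q$. By Fubini's theorem, almost surely the set $\{t:z(2t-1)+g_0(t)=0\}$ is Lebesgue null for $\nu$-almost every $z$. For such $z$ we have $R(z_n,g)\to R(z,g_0)$ whenever $z_n\to z$. Large $|z|$ are controlled by (3.8), so

$$\int R(z,g)\,\nu_n(dz)\to\int R(z,g_0)\,\nu(dz).$$

Lemma 3.4 now gives $T_n(\theta)\to_d\Psi(\theta)$. This holds jointly with $(L_n,\xi_*)$, and jointly over finitely many $\theta$ and samples. If $\theta$ is not an atom of $\Theta$, then $\Psi(\theta)\ne0$ a.s., and $\Psi(\theta)>0$ is a.s. equivalent to $\Theta>\theta$. The lemma follows from (2.4). □

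Let $V_0=\{h\in C[0,1]:h(0)=h(1/2)=h(1)=0\}$. The process $\xi(t)-2\xi(1/2)\min(t,1-t)$ has support $V_0$ and is independent of $(N,\xi(1/2))$. Therefore

$$\{0\}\times V_0\subset V.\tag{3.14}$$

**LEMMA 3.6.** *Along a regular subsequence with $\nu\ne0$, there is no representation $S_n=\sum_j\psi_{nj}(e_j)+o_p(1)$.*

PROOF. Suppose there is one. Let $E_1$ and $E_2$ be the vectors of errors with odd and even indices, and let $E_1',E_2'$ be independent copies. Then

$$S_n(E_1,E_2)+S_n(E_1',E_2')-S_n(E_1,E_2')-S_n(E_1',E_2)\to_p0.$$

The sequences $a_j$ and $s_{*j}$ are bounded and monotone in $j$, so each parity class contributes half of the limiting covariance. Lemma 3.5 gives

$$\Theta(v_1+v_2)+\Theta(v_1'+v_2')=\Theta(v_1+v_2')+\Theta(v_1'+v_2)\quad\text{a.s.},$$

where $v_1,v_2,v_1',v_2'$ are independent copies of $(N,\xi)/\sqrt2$. By continuity this identity holds throughout $V^4$. Taking $v_1'=v_2'=0$ shows that $\Theta$ is additive, hence linear, on $V$.

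Let $h\in V_0$ vanish outside an interval of length $1/4$. For every real $k$, the functions (3.1) at $(0,kh)$ and at $(0,0)$ differ by at most $\|\lambda\|/2$. At $(0,0)$ we have $\Psi(+\infty)\le-\|\lambda\|$. Thus $k\Theta(0,h)$ is bounded above in $k$, and so $\Theta(0,h)=0$. By a partition of unity, $\Theta(0,h)=0$ for all $h\in V_0$.

Now choose $h\in V_0$ positive off $\{0,1/2,1\}$, with $h(1/4)$ and $h(3/4)$ larger than every $|z|$ in the support of $\lambda$. For each such $z$, the set $\{t:z(2t-1)+h(t)>0\}$ has measure greater than $1/2$. Hence $\Psi(0+)>0$ at $(0,h)$, and $\Theta(0,h)>0$. This is a contradiction. □

**LEMMA 3.7.** *For a regular subsequence with $\nu\ne0$, there is a smooth $F$ for which $\Theta$ is neither normal nor constant.*

PROOF. Let $q_0(t)=t\max(1/4-t,0)$ and $q_k(t)=q_0(t)+t(1-t)/k$ for $k\ge1$. Define $F_k$ by $F_k^{-1}(t)=\int_{1/2}^tds/q_k(s)$. The integral diverges at both endpoints, and $f_k=q_k\circ F_k$ is positive and Lipschitz. Thus $F_k$ is smooth, and $f_k(0)\to0$.

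Construct the corresponding $\Psi_k$ and $\Theta_k$ from a single pair $(N,\xi)$. Almost surely, for every integer $\theta$, $\Psi_k(\theta)$ tends to the expression $\Psi_0(\theta)$ obtained from (3.1) with $q=q_0$ and $f(0)=0$. Moreover,

$$\Psi_0(\pm\infty)=U\mp\frac{\|\lambda\|}4,\qquad U=N+\iint_{1/4}^1\operatorname{sg}\{z(2t-1)+\xi(t)\}\,dt\,\lambda(dz).$$

Consequently $\Theta_k\to\infty$ on $\{U>\|\lambda\|/4\}$, whereas $\Theta_k$ stays bounded on $\{|U|<\|\lambda\|/4\}$.

Both events have positive probability, by (3.14). To see this, take small neighborhoods of $(0,h)$, where $|h|$ is large outside a set of small measure. For the first event let $h\ge0$. For the second let $h\ge0$ on one half of $(1/4,1)$ and $h\le0$ on the other.

If every $\Theta_k$ were normal or constant, the second event would force their means and variances to be bounded. The $\Theta_k$ would then be tight, which the first event rules out. □

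PROOF OF THEOREM 3.1. Part (i) is contained in Lemma 3.5. Condition (a) says that $\nu=0$ for every regular subsequence. In that case $\Theta=L/(2f(0)\lim\mu_n)$, and the joint convergence in Lemma 3.5 gives (b). Statement (b) implies (c), and it implies (d) by the central limit theorem. If (a) fails, some regular subsequence has $\nu\ne0$, and Lemmas 3.6 and 3.7 exclude (c) and (d). □

## 4. Fixed designs with central ties

We first identify when (3.2) reduces to (1.3). Put

$$u(x)=G(x)+G(x-)-1.$$

**LEMMA 4.1.** *Assume* (D), *$\sup|G_n-G|\to0$, $G\{u=0\}=0$ and $\int dG/|u|=\infty$. Then $\Lambda_n\to\infty$, $\mu_n\to\mu$, and*

$$\frac1n\sum_j\{a_j-\operatorname{sgn}u(x_j)\}^2\to0,\qquad \kappa_n=\frac{m_nw_*^2}{\sqrt n\Lambda_n}+o(1).\tag{4.1}$$

PROOF. By (3.4), $d_i/\sqrt n-u(x_i)\to0$ uniformly. For $\delta>0$ the function $(\delta+|u|)^{-1}$ has bounded variation, so $\liminf\Lambda_n\ge\int(\delta+|u|)^{-1}dG$. Hence $\Lambda_n\to\infty$. The assertions on $\mu_n$ and $\kappa_n$ follow from Lemma 3.1.

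By (3.5), the indices with $|u(x_i)|>\delta$ have total weight $\sum p_i=o(1)$. For the remaining $i$, we have $s_{ij}=\operatorname{sgn}u(x_j)$ whenever $|u(x_j)|>\delta$. Finally, $G_n\{|u|\le\delta\}\to G\{|u|\le\delta\}$, and this limit tends to 0 with $\delta$. □

**THEOREM 4.1.** *Assume* (D) *and* (E).

(i) *If $G$ is continuous, then* (1.3) *holds if and only if $\kappa_n\to0$.*

(ii) *For any $G$, suppose that $m_n/(\sqrt n\log n)\to\infty$, $m_n/n\to1-\gamma^2$ and $d_*\to z\in\mathbb R$. Then $S_n$ is not asymptotically linear, and*

$$S_n\to_d\frac1\mu\operatorname*{med}_{0<t<1}\frac{\gamma B(t)+z(t-1/2)}{q(t)}.\tag{4.2}$$

PROOF. For continuous $G$, weak convergence is uniform and $u(X)$ is uniform on $[-1,1]$ when $X\sim G$. So Lemma 4.1 applies, and (i) follows from Theorem 3.1. In (ii), $\Lambda_n\to\infty$, and (3.3) gives $\nu_n\to\delta_z$. Lemma 3.1(iv) then gives $c=0$. Apply Theorem 3.1 and (3.6). □

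**EXAMPLE 4.1 (Equal replication).** Take $k\to\infty$ equally spaced levels in $[-1,1]$, with $m$ observations at each, so that $n=km$ and $\mu=1/2$. If $k$ is even, symmetry and (3.3) give $mw_*^2\le2\sqrt n$. Hence $\kappa_n\to0$ by (4.1).

If $k$ is odd, then $d_*=0$ and $\kappa_n=m/\sum w_i+o(1)$. For $m\le k$ this is at most $1/\Lambda_n+o(1)$. For $m\ge k$,

$$\sum_iw_i=m+\sqrt n\sum_{l=1}^{(k-1)/2}\frac1{l+\sqrt n/(2m)}=m+\sqrt n\{\log k+O(1)\}.$$

Thus, for odd $k$, (1.3) holds exactly when $m=o(k\log^2k)$.

At the threshold, suppose that $m/(k\log^2k)\to\tau^2$ with $0<\tau<\infty$. Then $\nu=\tau(1+\tau)^{-1}\delta_0$, and $L=\xi(1/2)$ by (4.1). So $S_n$ converges in law to the point at which

$$\theta\mapsto2B(1/2)-\theta f(0)+\tau\int_0^1\operatorname{sg}\{2B(t)-\theta q(t)\}\,dt$$

changes sign. If $m/(k\log^2k)\to\infty$, the limit is $2\operatorname{med}_tB(t)/q(t)$. By Theorem A.1, this last law is not normal at Gaussian errors.

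**EXAMPLE 4.2 (The Gaussian model).** Start from the design $x_j=\Phi^{-1}(j/(n+1))$ and move all design points in $[-n^{-1/3},n^{-1/3}]$ to 0. The tied fraction tends to zero, and $G=\Phi$. For $F=\Phi$, (1.3) would give the limit $N(0,\pi^2/4)$. The actual limit is the nonnormal law of $\sqrt{\pi/2}\,\operatorname{med}_tB(t)/q(t)$.

Near its center this law is the more concentrated of the two. By Theorem A.1, its density at 0 is at least $\pi-2$ times that of $N(0,\pi^2/4)$. If efficiency relative to least squares is measured by the squared ratio of the limiting densities at 0, the ties raise it from $4/\pi^2\approx40.5\%$ to at least $4(\pi-2)^2/\pi^2\approx52.8\%$.

## 5. Point masses in the carrier distribution

Now let the carriers be i.i.d. with distribution $G$, independent of the errors. Note that $G\{u=0\}>0$ exactly when $G$ has an atom $x_0$ with $G(x_0-)=1-G(x_0)$. The three cases below are exhaustive.

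**THEOREM 5.1.** *Assume* (E), *and let $G$ be nondegenerate with finite mean.*

(i) *If $G\{u=0\}>0$, then* (1.5) *holds, and there is no representation $S_n=\sum_j\psi_{nj}(x_j,e_j)+o_p(1)$.*

(ii) *If $G\{u=0\}=0$ and $\int dG/|u|=\infty$, then $S_n=n^{-1/2}\sum_j\mathrm{IF}(x_j,e_j)+o_p(1)$ with*

$$\mathrm{IF}(x,e)=\frac{\operatorname{sgn}(u(x))\operatorname{sgn}(e)}{2f(0)\mu}.$$

(iii) *If $\int dG/|u|<\infty$, the same representation holds with*

$$\mathrm{IF}(x,e)=\frac{a(x)\operatorname{sgn}(e)}{2f(0)E_G[Xa(X)]},\qquad a(x)=\operatorname{sgn}u(x)+\int\frac{\operatorname{sgn}(x-x')}{|u(x')|}\,dG(x').$$

PROOF. We condition on the design. Almost surely (D) holds and $\sup|G_n-G|\to0$.

(i) With probability tending to 1, $x_*=x_0$. Also $m_n/n\to G\{x_0\}=1-\gamma^2$ and $d_*\to_d\gamma Z$, with $Z$ standard normal. By Skorokhod's representation we may choose the designs so that these limits and (D) hold almost surely. Apply (4.2). For independent $B$ and $Z$, the process $B(t)+Z(t-1/2)$ has the law of $W(t)-W(1)/2$. This gives (1.5).

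If the representation existed, its remainder would be conditionally negligible on a set of designs of probability tending to 1. The event $|d_*|\le1$ has probability bounded away from 0. We could therefore select a nonrandom sequence of designs that satisfies (D), $|d_*|\le1$ and $m_n/n\to G\{x_0\}$, and along which the representation holds. This contradicts Theorem 4.1(ii) along a subsequence.

(ii) We have $G\{x\}\le2|u(x)|$ unless $G(x-)<1/2<G(x)$. There is at most one such $x$, and there $u(x)\ne0$. Hence $G\{x\}\le C|u(x)|$ for all $x$ and some $C$. Since $\sup|G_n-G|=O_p(n^{-1/2})$, it follows from (3.4) that

$$m_n\le\sqrt n\{C|d_*|+O_p(1)\}.$$

By (4.1), $\kappa_n\to_p0$. Apply (3.2) and Lemma 4.1 along subsequences on which $\kappa_n\to0$ almost surely.

(iii) For $x<x'$ we have $G\{[x,x']\}\ge(u(x')-u(x))/2$. If $u$ took arbitrarily small positive values, then $\int_{0<u\le\delta}dG/u\ge1/2$ would hold for each such value $\delta$, contrary to integrability. The same applies to negative values. So $|u|$ is bounded away from 0, $G$-almost surely.

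Consequently, almost surely, $\kappa_n\to0$ and $\sqrt n\,w_i-1/|u(x_i)|\to0$ uniformly in $i$. The Glivenko–Cantelli theorem now gives $\Lambda_n\to\int dG/|u|$ and $\max_j|\Lambda_na_j-a(x_j)|\to0$. By Lemma 3.1(iv), $\Lambda_n\mu_n\to E_G[Xa(X)]$. Insert these limits in (3.2). □

Part (ii) confirms (1.3) for a continuous $G$ with a gap at its median. In the notation of HRC, let $G(0-)=1/2-\delta'$ and $G(0)=1/2+\delta''$ with $\delta',\delta''>0$. Part (iii) supplies the formula they asked for when $\delta'\ne\delta''$. Part (i) shows that there is none when $\delta'=\delta''$.

## APPENDIX

Here we study the laws in (1.5) and in (4.2) with $z=0$. Put

$$\eta_1(t)=W(t)-tW(1),\qquad \eta_2(t)=W(t)-W(1)/2,\qquad Y_r=\operatorname*{med}_{0<t<1}\frac{\eta_r(t)}{q(t)}.$$

**THEOREM A.1.** (i) *If $F=\Phi$, then neither $Y_1$ nor $Y_2$ is normal. The density of $Y_1$ at 0 is $\rho_1/\sqrt{2\pi}$, where*

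$$\rho_1=\int_0^1\frac{q(t)\,dt}{\sqrt{t(1-t)}\,\max(t,1-t)}\ge(\pi-2)\sqrt{2/\pi}.\tag{A.1}$$

(ii) *If $F$ is uniform on $(-1/2,1/2)$, then $Y_2$ has the law of $(\chi-\chi')/\sqrt8$, where $\chi,\chi'$ are independent chi variables with three degrees of freedom. This law is not normal, and its variance is $(3-8/\pi)/4$.*

PROOF. For (i) we show that the density at the center is too high for a normal law with the same tails. Let $\varphi=\Phi'$, so that $q'=-\Phi^{-1}$ and $q''=-1/q$. We shall use the known inequality

$$q(t)\ge4\varphi(0)t(1-t).\tag{A.2}$$

To verify it, note that the difference of the two sides is first concave and then convex on $[0,1/2]$. It vanishes at both endpoints and has zero derivative at $1/2$. It is therefore nonnegative there, and on $[1/2,1]$ by symmetry.

*The center.* Let $\eta$ be $\eta_1$ or $\eta_2$, let $A(g)$ be the Lebesgue measure of $\{g>0\}$, and write $A=A(\eta)$. Put $\Delta=\int q'\,dW$. Since $q(0)=q(1)=0$ and $\int q'^2=1$, the Cameron–Martin formula gives

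$$E\,\ell(A(\eta+sq))=E[\ell(A)e^{s\Delta-s^2/2}]\tag{A.3}$$

for bounded measurable $\ell$. Now $\{Y_r>s\}=\{A(\eta_r-sq)>1/2\}$. So $Y_r$ has a continuous density, whose value at 0 is $E[\Delta I(A>1/2)]$. Denote this value by $\rho_r/\sqrt{2\pi}$.

Let $\omega(t)$ be the density of $\eta(t)$ at 0. For $\ell(a)=a^k$, the left side of (A.3) is the integral over $(0,1)^k$ of

$$P\{\eta(t_i)>-sq(t_i),\ i=1,\dots,k\}.$$

The derivative of this probability in $s$ is bounded by the integrable function $\sum_iq(t_i)\omega(t_i)$. Differentiation at $s=0$ yields

$$E[\Delta\,\ell(A)]=\int_0^1q(t)\omega(t)\,E[\ell'(A)\mid\eta(t)=0]\,dt.\tag{A.4}$$

By polynomial approximation, (A.4) holds for all $\ell\in C^1[0,1]$. We let $\ell$ tend to $I(a>1/2)$ through nondecreasing functions whose derivatives concentrate at $1/2$.

For $\eta_1$ we have $\omega(t)=\{2\pi t(1-t)\}^{-1/2}$. The fraction of time that a Brownian bridge is positive is uniformly distributed [Lévy (1939)]. Hence, given $\eta_1(t)=0$, $A$ has the law of $tU+(1-t)U'$ with $U,U'$ independent and uniform on $(0,1)$. Its density is continuous, is at most 2, and equals $1/\max(t,1-t)$ at $1/2$. This proves the equality in (A.1), and (A.2) gives the inequality. In particular,

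$$\rho_1^2>0.829.\tag{A.5}$$

For $\eta_2$, take independent Brownian motions $X$ and $X'$, run for times $t$ and $t'$. Let $A_+$ and $A_-$ be their combined times above and below 0, and define the measure

$$M(\cdot)=\int_0^\infty\!\!\int_0^\infty\frac{tt'}{\sqrt{2\pi(t+t')}}\,P\{(A_+,A_-)\in\cdot\mid X_t+X'_{t'}=0\}\,dt\,dt'.$$

Consider Brownian motion started at 0 and killed at rate $a^2/2$ above 0 and at rate $b^2/2$ below 0. By the Feynman–Kac formula [Kac (1949)], its Green function is $2e^{-ax}/(a+b)$ for $x>0$ and $2e^{bx}/(a+b)$ for $x<0$. Applying $-a^{-1}\partial_a-b^{-1}\partial_b$ inserts the factor $t$ in the time integral, and gives

$$H(x)=\frac{2(1+bx)e^{-ax}}{ab(a+b)},\qquad H(-x)=\frac{2(1+ax)e^{-bx}}{ab(a+b)},\qquad x>0.$$

The Laplace transform of $M$ at $(a^2/2,b^2/2)$ is therefore

$$\int_{-\infty}^\infty H(x)H(-x)\,dx=\frac{16}{a^2b^2(a+b)^3}+\frac{16}{ab(a+b)^5}.$$

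Write $(a+b)^{-k}=\int_0^\infty x^{k-1}e^{-(a+b)x}dx/(k-1)!$, and let $\varphi_v$ be the $N(0,v)$ density. As functions of $v$, $\varphi_v(x)$ and $\Phi(-x/\sqrt v)$ have transforms $e^{-ax}/a$ and $e^{-ax}/a^2$. So $M$ has the continuous density

$$M(v,v')=8\int_0^\infty x^2\,\Phi\Big(\frac{-x}{\sqrt v}\Big)\Phi\Big(\frac{-x}{\sqrt{v'}}\Big)dx+\frac23\int_0^\infty x^4\varphi_v(x)\varphi_{v'}(x)\,dx.$$

Integration by parts gives

$$M(\tfrac12,\tfrac12)=\frac{8-5\sqrt2}{6\sqrt\pi}+\frac1{16\sqrt{2\pi}}>0.112.$$

Now take $X_s=W(t-s)-W(t)$ and $X'_s=W(t+s)-W(t)$. Then $X_t+X'_{1-t}=-2\eta_2(t)$, and $A=A_+$ when $\eta_2(t)=0$. Disintegrate $M$ with respect to $t+t'$, and use Brownian scaling to set $t+t'=1$. This gives

$$\int_0^1t(1-t)\omega(t)\,P\{A\in dv\mid\eta_2(t)=0\}\,dt=2M(v,1-v)\,dv.$$

By (A.2) and (A.4), $\rho_2\ge8M(\frac12,\frac12)$, and hence

$$\rho_2^2>0.80.\tag{A.6}$$

*The tails.* Suppose that $Y_r$ is normal. By symmetry it is $N(0,\rho_r^{-2})$, so $s^{-2}\log P(Y_r>s)\to-\rho_r^2/2$.

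Let $h$ be absolutely continuous, with $h'\in L^2$ and $h\ge q$ on $[0,1/2]$. Require $h(0)=h(1)=0$ if $r=1$, and $h(0)=-h(1)$ if $r=2$. For each $\varepsilon>0$, the function $(1+\varepsilon)h$ belongs to the open set $\{g\in C[0,1]:A(g-q)>1/2\}$. The lower bound in Schilder's theorem [Dembo and Zeitouni (1998), Theorem 5.2.3] gives

$$\liminf_{s\to\infty}s^{-2}\log P(Y_r>s)\ge-\frac12\int_0^1h'^2.$$

Therefore $\rho_r^2\le\int h'^2$.

For $r=1$, let $h=q$ on $[0,1/2]$ and let $h$ be linear on $[1/2,1]$. Then $\int h'^2=1/2+1/\pi<0.819$, contradicting (A.5).

For $r=2$, put $t_0=\Phi(-1)$. On $[0,t_0]$ let $h$ be the tangent to the concave function $q$ at $t_0$, which has slope 1. Let $h=q$ on $[t_0,1/2]$, and continue linearly to $h(1)=-h(0)$. Then

$$\int_0^1h'^2=\frac12-\varphi(1)+2\{\varphi(0)+\varphi(1)-\Phi(-1)\}^2<0.73,$$

contradicting (A.6). This proves (i).

For (ii) we have $q=1$. Theorem 1 of Dassios (1996), applied to Brownian motion, states that $(\operatorname{med}_tW(t),\,W(1))$ has the law of

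$$\Big(\max_{[0,1/2]}X+\min_{[0,1/2]}X',\ X_{1/2}+X'_{1/2}\Big)$$

for independent Brownian motions $X$ and $X'$. By the reflection principle, $2\max_{[0,1/2]}X-X_{1/2}$ has the law of $\chi/\sqrt2$. Hence $2Y_2$ has the law of $(\chi-\chi')/\sqrt2$. The variance follows from $\operatorname{Var}\chi=3-8/\pi$. The law is not normal because, by Cramér's theorem, independent summands of a normal variable are themselves normal. □
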